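# Lipschitz Extension of Monotone Operators from Affine Feasible Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-type methods for variational inequalities often call the operator outside the feasible set. We ask when a monotone Lipschitz operator $A$, given only on a closed affine set $C$ of codimension $k$ in a Hilbert space, extends to the whole space. The answers use a number $\lambda(A)$ computed on $C$, and their constants do not depend on $\dim C$. (a) For finite $k$, a monotone Lipschitz extension exists if and only if $\lambda(A)<\infty$, and its optimal constant exceeds $\lambda(A)$ by a factor $O(\log(k+1))$ at most. (b) For arbitrary $k$, finiteness of $\lambda(A)$ gives a monotone extension with modulus $t\log^{1+\varepsilon}(1/t)$ on bounded sets. (c) If the tangential part of $A$ is a gradient and the extension must come from a convex–concave function, the analogous worst-case factor has exact order $\log^2(k+1)$, and the analogous criterion fails in infinite codimension. Whether the logarithm in (a) is necessary remains open.

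## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and affine, and $A:C\to H$ is monotone. The associated variational inequality asks for $x\in C$ with $\langle Ax,x'-x\rangle\ge0$ for all $x'\in C$.

In this setting Shehu, Li and Dong [18] study an inertial method for operators that are uniformly continuous on bounded sets. Their update projects onto a half-space whose normal is a value of $A$. If that value is not parallel to $C$, the iterates can leave $C$, and $A$ is then called at points where it was not given. Other methods that use infeasible points, such as [12], assume from the outset that the operator is monotone and Lipschitz on all of $H$. This suggests a question: *which operators on an affine feasible set have such an extension, and how large must its Lipschitz constant be?*

Either property can be extended separately, by the theorems of Kirszbraun [10] and Minty [13]; see [5, 6] for constructive versions. Ryu, Taylor, Bergeling and Giselsson [17] showed, with three collinear points, that the two properties cannot always be extended together. For gradients of convex functions there is a complete theory without dimensional loss, due to Azagra, Le Gruyer and Mudarra [1, 2] and recently developed further in [9]. We know of no published counterpart for monotone operators or for convex–concave functions.

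After a translation, $C=V$ is a closed subspace. Put $W=V^\perp$ and $k=\dim W\ge1$, and write $A=(A_V,A_W)$. For a finite convex combination $\bar x=\sum t_ix_i$ in $V$, let

$$D=\sum t_iA_Wx_i-A_W\bar x,\qquad \sigma=\sum t_i\langle Ax_i,x_i-\bar x\rangle\ge0 .$$

Define $\lambda(A)\in[0,\infty]$ as the least $L$ such that $A$ is $L$-Lipschitz and

$$\|D\|^2\le L\sigma\quad\text{for all finite convex combinations.}\tag{1}$$

We say that $A$ is of *gradient type* if $A_V=\nabla\varphi$ for a convex function $\varphi$. In that case $\lambda_s(A)$ is defined in the same way, with $\sigma$ replaced by

$$J=\sum t_i\varphi(x_i)-\varphi(\bar x)\le\sigma .$$

Thus $\lambda(A)\le\lambda_s(A)$. A *saddle extension* is an extension of the form $(\nabla_xf,-\nabla_yf)$, where $f(x,y)$ is differentiable, convex in $x\in V$ and concave in $y\in W$.

With $c$ denoting absolute positive constants, we prove the following.

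(a) If $k<\infty$, the optimal Lipschitz constant of a monotone extension lies between $\lambda(A)/4$ and $c\lambda(A)\log(k+1)$.

(b) If $\lambda(A)<\infty$, then for every $k$ there is a monotone extension that is Lipschitz up to a logarithmic factor on bounded sets. In particular, it has the regularity used in [18].

(c) If $k<\infty$ and $A$ is of gradient type, the optimal constant of a saddle extension lies between $\lambda_s(A)/4$ and $c\lambda_s(A)\log^2(k+1)$. The order $\log^2(k+1)$ cannot be improved. For $k=\infty$, finiteness of $\lambda_s(A)$ does not guarantee a Lipschitz saddle extension.

Consequently, for some operators of gradient type, the best monotone extension beats every saddle extension by a factor of order at least $\log k$.

Smoothing a rough extension directly in the $k$ normal variables only gives the factor $\sqrt k$. We first couple $m$ copies of it, at geometrically decreasing distances from $C$. This reduces its irregularity exponentially in $m$, at a cost of order $m$, or $m^2$ if the saddle structure is to be kept.

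Section 2 collects tools and builds the rough extension. Section 3 describes the coupling, and Section 4 analyses it. The lower bound is proved in Section 5, and Section 6 contains final remarks.

## 2 Preliminaries

We write points as $z=(x,y)\in V\oplus W$ and values as $u=(a,b)\in V\oplus W$. For two points $(z,u)$, $(z',u')$ of a graph, $\Delta$ denotes differences and

$$q:=\langle\Delta u,\Delta z\rangle .$$

For a finite convex–concave function $f$, the operator $\partial f:=\partial_xf\times\partial_y(-f)$ is monotone. The constant $c$ may change from line to line.

**Lemma 2.1.** *The following facts are known.*

(a) *A monotone $B$ is maximal if and only if $I+B$ is onto. In that case $(I+B)^{-1}$ and $I-(I+B)^{-1}$ are firmly nonexpansive. Continuous, everywhere defined monotone maps are maximal* [4, 13].

(b) *A maximal monotone $B$ that is bounded on bounded sets has domain $H$* [14]. *Each slice $B_x(y):=\{b:(a,b)\in B(x,y)\text{ for some }a\}$ is then maximal monotone on $W$* [16].

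(c) *If $f$ is finite, convex–concave and separately continuous, then $\partial f$ is maximal monotone* [15].

(d) *A nonexpansive self-map of a closed ball has a fixed point* [4]. *A Lipschitz map from a subset of $W$ to $W$ extends to $W$ with the same constant* [10].

(e) *A polynomial of degree at most $2n-2$ that is nonnegative on $[0,1]$ equals $p_1^2+s(1-s)p_2^2$, with $\deg p_1\le n-1$ and $\deg p_2\le n-2$ (Markov–Lukács; see* [19, §1.21]*).*

The next lemma is a form of the transportation argument of [8].

**Lemma 2.2.** *A monotone $\Lambda$-Lipschitz extension can exist only if $\lambda(A)\le4\Lambda$, and a $\Lambda$-Lipschitz saddle extension only if $\lambda_s(A)\le4\Lambda$. Moreover, if $\lambda(A)\le1$, then*

$$\Big\|\sum t_iAx_i-A\bar x\Big\|^2\le5\sigma .\tag{2}$$

*Proof.* Let $T$ be a monotone $\Lambda$-Lipschitz extension and put $\bar u=\sum t_iAx_i$. For $h\in H$,

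$$0\le\sum t_i\langle T(\bar x+h)-Ax_i,\bar x+h-x_i\rangle\le\langle A\bar x-\bar u,h\rangle+\Lambda\|h\|^2+\sigma .$$

Minimizing over $h$ gives $\|\bar u-A\bar x\|^2\le4\Lambda\sigma$. The same argument for $A_V$ on $V$, added to (1), gives (2).

For a saddle extension we may assume $f(x,0)=\varphi(x)$. Then $|f(x,y)-\varphi(x)+\langle y,A_Wx\rangle|\le\Lambda\|y\|^2/2$. Convexity in $x$ yields $0\le J-\langle y,D\rangle+\Lambda\|y\|^2$ for all $y$, so $\|D\|^2\le4\Lambda J$. □

Condition (1) is a real restriction. For example, $A(x,0)=(0,|x|)$ on a line in $\mathbb R^2$ has $\sigma\equiv0$ and $\lambda(A)=\infty$. This is the obstruction behind the example in [17].

We now build the rough extension. Step 1 below is a direct form of the Bauschke–Wang extension [5, 6]. Step 2 is a resolvent average, which is known to inherit regularity from a single summand [3].

**Lemma 2.3.** *Let $\lambda(A)\le1$ and put $K:=600$. There is a maximal monotone extension $B$ of $A$, with domain $H$, whose graph satisfies*

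$$\|u-Ax\|\le K\|y\|,\qquad \|\Delta a\|\le\|\Delta x\|+2\sqrt q .\tag{3}$$

*If $A$ is of gradient type and $\lambda_s(A)\le1$, one can take $B=\partial f$ with $f$ finite and convex–concave.*

*Proof. Step 1.* We find a maximal monotone extension $B_0$ with $\|u-Ax\|\le144\|y\|$ on its graph.

Let $\mathcal K$ be the closed convex hull of the triples $(x,Ax,\langle Ax,x\rangle)$, $x\in V$. By (2) and monotonicity, each $(p,r,s)\in\mathcal K$ satisfies

$$\|r-Ap\|^2\le5(s-\langle p,r\rangle),\qquad s\ge\langle A0,p\rangle .\tag{4}$$

For $\xi\in H$, minimize over $\mathcal K$ the function

$$s-\langle p,r\rangle+\tfrac12\|\xi-p-r\|^2=s+\tfrac12(\|p\|^2+\|r\|^2+\|\xi\|^2)-\langle\xi,p+r\rangle .$$

It is convex, strictly so in $(p,r)$, and coercive on $\mathcal K$ by (4). Its minimizer satisfies

$$s'-s+\langle p-\xi,p'-p\rangle+\langle r-\xi,r'-r\rangle\ge0\qquad\forall(p',r',s')\in\mathcal K .\tag{5}$$

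Put $w=(\xi-p-r)/2$, $z=p+w$ and $u=r+w$, and let $B_0$ consist of these pairs $(z,u)$.

Adding (5) for two values of $\xi$ gives $\langle\Delta\xi,\Delta p+\Delta r\rangle\ge\|\Delta p\|^2+\|\Delta r\|^2$, which is equivalent to $q\ge\|\Delta w\|^2$. Since $z+u=\xi$, the operator $B_0$ is maximal monotone. For $\xi=x+Ax$ the minimum is $0$ and is attained at $(p,r)=(x,Ax)$. Hence $B_0$ extends $A$, with $w=0$ at these points.

Testing (5) with $(p,Ap,\langle Ap,p\rangle)$ gives $s-\langle p,r\rangle\le2\langle w,r-Ap\rangle$. So $\|r-Ap\|\le10\|w\|$ by (4). If $z=(x,y)$, then $\|x-p\|\le\|w\|$, and therefore $\|u-Ax\|\le12\|w\|$. Comparison with the pair $(x,Ax)$ gives $\|w\|^2\le\|u-Ax\|\|y\|$. This proves the bound.

In the gradient case use instead

$$f_0(x,y)=\inf\Big\{\sum t_i\big(\varphi(x_i)-\langle y,A_Wx_i\rangle\big):\ \sum t_ix_i=x\Big\},$$

where the infimum is over finite convex combinations. This function is convex–concave. Since $\|D\|^2\le J$,

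$$-\|y\|^2/4\le f_0(x,y)-\varphi(x)+\langle y,A_Wx\rangle\le0 .$$

Thus $f_0$ is locally bounded, hence separately continuous. For $(a,b)\in\partial f_0(x,y)$ and $h$ in $V$ or $W$ respectively, we obtain

$$\langle a-A_Vx,h\rangle\le\tfrac12\|h\|^2+\|y\|\|h\|+\tfrac14\|y\|^2,\qquad \langle b-A_Wx,h\rangle\le\tfrac14\|y+h\|^2 .$$

Taking $\|h\|=\|y\|$, or $h\to0$ if $y=0$, gives $\|u-Ax\|\le3\|y\|$. Put $B_0=\partial f_0$.

*Step 2.* For $\xi\in H$, let

$$x^0=(I+A_V)^{-1}P_V\xi,\qquad z^1=(I+B_0)^{-1}\xi,\qquad z=\tfrac12(x^0+z^1),\qquad u=\xi-z .$$

Let $B$ consist of these pairs $(z,u)$. Both $x^0$ and $z^1$ are firmly nonexpansive functions of $\xi$, so

$$q=\langle\Delta z,\Delta\xi\rangle-\|\Delta z\|^2\ge\tfrac12\big(\|\Delta x^0\|^2+\|\Delta z^1\|^2\big)-\|\Delta z\|^2=\|\Delta x^0-\Delta z\|^2 .$$

Hence $B$ is a maximal monotone extension of $A$. The identity $a=A_Vx^0+x^0-x$ gives the second inequality in (3).

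Write $z^1=(x^1,2y)$. By Step 1, $\|\xi-z^1-Ax^1\|\le288\|y\|$. The $V$-component of this vector is $(I+A_V)x^0-(I+A_V)x^1$, so $\|x^0-x^1\|\le288\|y\|$. Therefore

$$\|u-Ax\|\le\|\xi-z^1-Ax^1\|+\|z^1-z\|+\|x^1-x\|\le577\|y\| .$$

Lemma 2.1(b) now gives $\operatorname{dom}B=H$.

In the gradient case, put

$$f(x,y)=\min_{x^0+x^1=2x}\Big\{\tfrac12\varphi(x^0)+\tfrac12f_0(x^1,2y)+\tfrac18\|x^0-x^1\|^2\Big\}-\tfrac12\|y\|^2 .$$

This function is finite and convex–concave. At a point of $B$, write $\xi-z^1=(a^1,b^1)$. The identity $x^0+\nabla\varphi(x^0)=x^1+a^1=x+a$ shows that $(x^0,x^1)$ is optimal and that $a\in\partial_xf$. Freezing $(x^0,x^1)$ shows that $b=b^1+y\in\partial_y(-f)$. Thus $B\subset\partial f$, and equality follows from maximality. □

## 3 The Extension Method

Dividing $A$ by a constant, we may work under the following normalization.

**Assumption 3.1.** We have $\lambda(A)\le1$, and $B$ is the operator of Lemma 2.3. In Construction 3.3, moreover, $k<\infty$, $A$ is of gradient type, $\lambda_s(A)\le1$ and $B=\partial f$.

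Both constructions use points $(a_j,b_j)\in B(x,y_j)$ with a common $x$. We put $e_j:=b_j-A_Wx$. Monotonicity against $(x,Ax)$ and (3) give

$$\langle e_j,y_j\rangle\ge0,\qquad\|e_j\|\le K\|y_j\| .\tag{6}$$

**Construction 3.2** (monotone extension).

(S.0) Choose weights $\eta_1\ge\eta_2\ge\dots\ge0$ with sum $1$, and put $d_j=\eta_j-\eta_{j+1}$. Fix $(x,y)\in H$.

(S.1) For $b_0\in W$, define $y_j$ and $b_j$ recursively by
$$b_j\in B_x(y_j),\qquad b_{j-1}=b_j+2Ky_j\qquad(j\ge1).$$

(S.2) Choose $b_0$ with $\|e_0\|\le4K\|y\|/\eta_1$ and
$$\eta_1b_0=2Ky+\sum_{j\ge1}d_jb_j .\tag{7}$$

(S.3) Choose $a_j$ with $(a_j,b_j)\in B(x,y_j)$, and set $T(x,y)=\big(\sum\eta_ja_j,\ b_0\big)$.

**Construction 3.3** (saddle extension).

(S.0) Choose an integer $m\ge2$ and put $\kappa=3Km$. Fix $(x,y)\in H$.

(S.1) With $v_0=y$, $v_m=0$ and $y_j=m(v_{j-1}-v_j)$, compute
$$f_1(x,y)=\max_{v_1,\dots,v_{m-1}\in W}\Big\{\frac1m\sum_{j=1}^mf(x,y_j)-\frac\kappa2\sum_{j=1}^{m-1}\|v_j\|^2\Big\}.$$

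(S.2) At the maximizer, choose $(a_j,b_j)\in\partial f(x,y_j)$ satisfying the optimality conditions
$$b_j-b_{j+1}=\kappa v_j\qquad(1\le j<m).$$

(S.3) Set $T(x,y)=\big(\frac1m\sum a_j,\ b_1\big)$.

**Remark 3.4.** In Construction 3.3 the objective is strongly concave in $(v_1,\dots,v_{m-1})$, so the maximizer exists. It is convex in $x$ and jointly concave in $(v_0,\dots,v_{m-1})$. Hence $f_1$ is convex–concave, and the optimality conditions give $T(x,y)\in\partial f_1(x,y)$. ◊

**Lemma 3.5.** *Construction 3.2 is well defined, and both constructions extend $A$. Moreover,*

$$\|e_j\|\le2^{-j}\,\frac{4K}{\eta_1}\|y\|\ \text{ in Construction 3.2},\qquad \|e_j\|\le2^{1-j}\kappa\|y\|\ \text{ in Construction 3.3}.$$

*Proof.* In Construction 3.2, Lemma 2.1(a),(b) shows that $b_j$ is a well-defined nonexpansive function of $b_{j-1}$. By (6),

$$\|e_{j-1}\|=\|e_j+2Ky_j\|\ge2K\|y_j\|\ge2\|e_j\| .$$

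Since $\sum d_j=\eta_1$, the map $b_0\mapsto(2Ky+\sum d_jb_j)/\eta_1$ is nonexpansive and preserves the ball of radius $4K\|y\|/\eta_1$ about $A_Wx$. Any fixed point in this ball serves in (S.2). The $y_j$ are bounded, so the series in (S.3) converges.

In Construction 3.3, put $e_0=e_1+\kappa y$ and $e_{m+1}=e_m$. Then $e_{j-1}+e_{j+1}=2e_j+3Ky_j$ for $1\le j\le m$, and (6) gives

$$\|e_{j-1}\|+\|e_{j+1}\|\ge3\|e_j\| .$$

Backward induction yields $\|e_{j-1}\|\ge2\|e_j\|$ for $1\le j\le m$. In particular, $\|e_0\|\le2\|e_0-e_1\|=2\kappa\|y\|$.

If $y=0$, all $e_j$ and $y_j$ vanish in both constructions. Then $T(x,0)=Ax$ by (3). □

## 4 Regularity Analysis

The main estimate says that $T$ is Lipschitz up to an exponentially small error.

**Lemma 4.1.** *Let Assumption 3.1 hold. The map $T$ is monotone, and its graph satisfies*

$$\|\Delta a\|\le\|\Delta x\|+2\sqrt q,\tag{8}$$

$$\|\Delta u\|\le5\Lambda\|\Delta z\|+2\delta(\|y\|+\|y'\|).\tag{9}$$

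*In Construction 3.2 this holds with $\Lambda=4K/\eta_N$ and $\delta=2^{-N}4K/\eta_1$, for every $N$ with $\eta_N>0$. In Construction 3.3 it holds with $\Lambda=3Km^2$ and $\delta=2^{-m}\Lambda$.*

*Proof.* Let $q_j=\langle\Delta a_j,\Delta x\rangle+\langle\Delta b_j,\Delta y_j\rangle\ge0$.

In Construction 3.2,

$$2K\langle\Delta b_j,\Delta y_j\rangle\le\tfrac12\big(\|\Delta b_{j-1}\|^2-\|\Delta b_j\|^2\big).$$

Summation by parts gives

$$2K\sum\eta_j\langle\Delta b_j,\Delta y_j\rangle\le\tfrac12\sum d_j\big(\|\Delta b_0\|^2-\|\Delta b_j\|^2\big).$$

On the other hand, (7) gives $2K\langle\Delta b_0,\Delta y\rangle=\sum d_j\langle\Delta b_0,\Delta b_0-\Delta b_j\rangle$. Subtracting, we find

$$q\ge\sum\eta_jq_j+\frac1{4K}\sum d_j\|\Delta b_0-\Delta b_j\|^2 .\tag{10}$$

Since $\sum_{j\ge N}d_j=\eta_N$, some $j\ge N$ satisfies $\|\Delta b_0-\Delta b_j\|^2\le\Lambda q$.

In Construction 3.3, summation by parts and the Cauchy–Schwarz inequality give

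$$q=\frac1m\sum q_j+\frac1\kappa\sum_{j<m}\|\Delta b_j-\Delta b_{j+1}\|^2\ge\frac1m\sum q_j+\frac1\Lambda\|\Delta b_1-\Delta b_m\|^2 .\tag{11}$$

In both cases $q\ge0$, and (8) follows from (3) and Jensen's inequality. We also have $\|\Delta b_j\|\le\|\Delta x\|+\|e_j\|+\|e_j'\|$. Lemma 3.5 therefore shows that the normal component $b$ of $T$ satisfies

$$\|\Delta b\|\le\|\Delta x\|+\sqrt{\Lambda q}+\delta(\|y\|+\|y'\|).$$

Add (8), and use $\Lambda\ge4$ and $q\le\|\Delta u\|\|\Delta z\|$. This gives

$$\|\Delta u\|\le(2+2\Lambda)\|\Delta z\|+\tfrac12\|\Delta u\|+\delta(\|y\|+\|y'\|),$$

which implies (9). □

**Theorem 4.2.** *Let $k$ be arbitrary, $\lambda(A)<\infty$ and $\varepsilon>0$. Then $A$ has a monotone extension $T:H\to H$ such that*

$$\|Tz-Tz'\|\le c_\varepsilon\,\lambda(A)\,\|z-z'\|\,\log^{1+\varepsilon}\!\Big(2+\frac r{\|z-z'\|}\Big)$$

*for all $z\ne z'$ within distance $r$ of $C$. The constant $c_\varepsilon$ depends only on $\varepsilon$.*

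*Proof.* Use Construction 3.2 with $\eta_j$ proportional to $j^{-1-\varepsilon}$. Apply (9) with $N=\lceil\log_2(2+r/\|z-z'\|)\rceil$. □

In finite codimension the error in (9) can be removed. We smooth at a scale proportional to the distance from $C$, in the spirit of [11]. The splitting by means of a net is a standard device; see [7].

**Lemma 4.3.** *Let $k<\infty$, and let $T=(a,b)$ be a monotone extension of $A$ satisfying (8) and (9), with $\Lambda\ge1$ and $0<\delta\le\Lambda/(k+3)$. Put $R=I+k^{-1/2}\Gamma$, where $\Gamma$ is a $k\times k$ matrix of independent standard Gaussians. Then*

$$\bar T(x,y)=(\bar a,\bar b)(x,y):=\mathbb E\big(a(x,Ry),\ R^{\top}b(x,Ry)\big)$$

*is a monotone $c\Lambda$-Lipschitz extension of $A$.*

*Proof.* For fixed $x$, the map $b(x,\cdot)$ is monotone on $\mathbb R^k$, hence continuous almost everywhere. The map $a(x,\cdot)$ is continuous by (8) and (9). Both grow at most linearly, so the expectation exists. Since $\mathbb ER=I$, the map $\bar T$ extends $A$. The quantity $q$ for $\bar T$ is the expectation of $q$ for $T$ at $(x,Ry)$ and $(x',Ry')$. Hence $\bar T$ is monotone and satisfies (8).

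Fix $x$ and put $\rho=\delta/\Lambda$. Choose a maximal set $\mathcal N\subset W$ whose distinct points satisfy $\|y-y'\|\ge\rho(\|y\|+\|y'\|)$. By (9), $b(x,\cdot)$ is $7\Lambda$-Lipschitz on $\mathcal N$. Let $b^\flat$ be a Kirszbraun extension of this restriction. Every $y$ is within $4\rho\|y\|$ of $\mathcal N$, so $e:=b(x,\cdot)-b^\flat$ satisfies $\|e(y)\|\le c\delta\|y\|$.

Since $\mathbb E\|Rh\|^2=2\|h\|^2$, the map $y\mapsto\mathbb ER^\top b^\flat(Ry)$ is $14\Lambda$-Lipschitz. For $y\ne0$, let $p_y$ be the Gaussian density with mean $y$ and covariance $\|y\|^2I/k$. Conditioning on $Ry=w$ gives

$$\mathbb ER^\top e(Ry)=\int\Big(I+\frac{y(w-y)^\top}{\|y\|^2}\Big)e(w)\,p_y(w)\,dw .\tag{12}$$

The matrix factor has norm at most $c(1+\|w\|/\|y\|)$. Its derivative in direction $h$ is at most this bound times $c\|h\|/\|y\|$. With $\xi=\sqrt k(w-y)/\|y\|$, we have

$$\partial_h\log p_y(w)=\frac{\sqrt k\,\langle\xi,h\rangle}{\|y\|}+\frac{(\|\xi\|^2-k)\langle y,h\rangle}{\|y\|^2},$$

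whose $L^2(p_y)$-norm is at most $\sqrt{3k}\,\|h\|/\|y\|$. Also $\int\|w\|^4p_y\,dw\le c\|y\|^4$. By Cauchy–Schwarz, the derivative of (12) has norm at most $c\delta\sqrt k\le c\Lambda$. The function (12) tends to $0$ as $y\to0$. Hence $\bar b$ is $c\Lambda$-Lipschitz in $y$.

Inequality (8) now shows that $\bar a$ is $6$-Lipschitz in $x$ and $c\sqrt\Lambda$-Lipschitz in $y$. Finally, monotonicity between $(x',y+h)$ and $(x,y)$ gives

$$\langle\bar b(x,y)-\bar b(x',y),h\rangle\le c\Lambda(\|x-x'\|^2+\|h\|^2).$$

Taking the supremum over $\|h\|=\|x-x'\|$ shows that $\bar b$ is $c\Lambda$-Lipschitz in $x$. □

**Theorem 4.4.** *Let $k<\infty$.*

(a) *$A$ has a monotone Lipschitz extension if and only if $\lambda(A)<\infty$. The optimal constant lies between $\lambda(A)/4$ and $c\lambda(A)\log(k+1)$.*

(b) *An operator $A$ of gradient type has a Lipschitz saddle extension if and only if $\lambda_s(A)<\infty$. The optimal constant lies between $\lambda_s(A)/4$ and $c\lambda_s(A)\log^2(k+1)$.*

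*Proof.* The lower estimates are Lemma 2.2. Put $m=\lceil\log_2(k+3)\rceil$.

For (a), use Construction 3.2 with $\eta_1=\dots=\eta_m=1/m$ and $N=m$. Then $\Lambda=4Km$ and $\delta=2^{-m}\Lambda$, so Lemma 4.3 applies.

For (b), apply Lemma 4.3 to Construction 3.3. By Remark 3.4, $\bar T$ is a selection of $\partial f_2$ for the finite convex–concave function $f_2(x,y)=\mathbb Ef_1(x,Ry)$. Since this selection is continuous, $f_2$ is differentiable and $\bar T=(\nabla_xf_2,-\nabla_yf_2)$. □

## 5 Sharpness for Saddle Extensions

Fix $W=\mathbb R^k$ and $\Lambda>0$, and suppose that the following holds:

(H) *Whenever $\dim V<\infty$ and $A$ is of gradient type with $\lambda_s(A)\le400$, there is a $\Lambda$-Lipschitz saddle extension of $A$.*

We show that (H) produces a smoothing operator for functions on $W$, and then that such an operator needs $\Lambda\ge c\log^2k$.

Let $\mathcal G$ be the class of functions $g:W\to\mathbb R$ with $|g(w)-\ell_g(w)|\le10\|w\|^2$ for some affine function $\ell_g$, which is necessarily unique.

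By a *tree* we mean a finite rooted tree of the following kind. Each node $\nu$ has a label $g_\nu\in\mathcal G$. Its children are partitioned into groups $\alpha$, called *moves*, of sizes $r_\alpha\ge2$. For each move $\alpha$ of $\nu$ we require

$$g_\nu\ge\frac1{r_\alpha}\sum_{\nu'\in\alpha}g_{\nu'}\quad\text{on }W.\tag{13}$$

A *system* on a tree is a family of functions $S_\nu$ with $\Lambda$-Lipschitz gradients that satisfies the same inequalities (13), where each $S_\nu$ has the value and gradient of $\ell_{g_\nu}$ at $0$.

**Lemma 5.1.** *Under (H), every tree carries a system.*

*Proof.* Let $o$ be the root. Let $V$ be the Euclidean space of real families $x=(x_\nu)_{\nu\ne o}$ whose sum over each move is zero. Working upwards from the leaves, define

$$\gamma_\nu=\sum_{\alpha\text{ move of }\nu}\gamma_\alpha,\qquad \gamma_\alpha=\max_{\nu'\in\alpha}\big(r_\alpha\gamma_{\nu'}-x_{\nu'}\big).$$

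These are nonnegative, convex, Lipschitz functions of $x$. Put

$$\rho_o=1-\gamma_o,\qquad \rho_\nu=\frac{\gamma_\alpha+x_\nu}{r_\alpha}-\gamma_\nu\ge0\quad(\nu\in\alpha).$$

Then $\sum_{\nu\ne o}\rho_\nu=\gamma_o$, so $\sum_\nu|\rho_\nu|\le1+2\gamma_o$. The function $\Phi(x,w)=\sum_\nu\rho_\nu(x)g_\nu(w)$ is concave in $x$. Indeed, it is an affine function of $x$ plus a combination of the $\gamma_\alpha$ whose coefficients are nonpositive by (13).

Define Lipschitz maps $\varphi_0$ and $v$ by

$$\sum_\nu\rho_\nu(x)\ell_{g_\nu}(w)=-\varphi_0(x)+\langle v(x),w\rangle .$$

Then $\varphi_0=-\Phi(\cdot,0)$ is convex. For a convex combination $\bar x=\sum t_ix_i$, let $D$ be the quantity of Section 1 for $v$, let $J_0$ be the Jensen gap of $\varphi_0$, and put $\bar\gamma=\sum t_i\gamma_o(x_i)\ge\gamma_o(\bar x)$. Concavity of $\Phi$ gives

$$\langle D,w\rangle\le J_0+20(1+2\bar\gamma)\|w\|^2\qquad\forall w\in W.$$

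Hence $\|D\|^2\le400J_0$ when $\bar\gamma\le2$.

Let $(\mathbf 1_\nu)$ be the coordinate vectors. Define $x^o=0$, and for $\nu'$ in a move $\alpha$ of $\nu$ put

$$x^{\nu'}=x^\nu+r_\alpha\mathbf 1_{\nu'}-\sum_{\nu''\in\alpha}\mathbf 1_{\nu''}.$$

Thus $x^\nu$ is the mean of the $x^{\nu'}$ over each of its moves. At $x^\nu$, the function $\gamma_\alpha$ equals $1$ for moves on the path from $o$ to $\nu$, and $0$ for the others. So $\gamma_o\le1$ there, $\rho_\nu=1$, and all other $\rho$'s vanish.

Choose $\tau>0$ with $\tau\|x^\nu\|^2\le1$ for all $\nu$. The convex function $\psi=(\gamma_o-2+\tau\|x\|^2)_+$ vanishes at every $x^\nu$. If $\bar\gamma\ge2$, then $\psi(\bar x)\le\bar\gamma-2+\tau\|\bar x\|^2$. The Jensen gap of $\psi$ is then at least

$$\tau\sum t_i\|x_i-\bar x\|^2\ge\tau\|D\|^2/L^2,$$

where $L>0$ is a Lipschitz constant of $v$. Therefore $\varphi=\varphi_0+L^2\psi/\tau$ and $v$ satisfy $\|D\|^2\le400J$ for all convex combinations.

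Convolve $\varphi$ and $v$ with a smooth, compactly supported probability kernel. By Jensen's inequality, the bound $\|D\|^2\le400J$ persists. Since $\varphi$ is a quadratic plus a Lipschitz function, the smoothed pair $A=(\nabla\varphi,v)$ is Lipschitz. After multiplying the norm of $V$ by a large constant it is $1$-Lipschitz, so $\lambda_s(A)\le400$.

Let $f$ be given by (H), normalized to agree with the smoothed $\varphi$ on $V$. The functions $-f(x^\nu,\cdot)$ satisfy (13), by convexity in $x$. As the kernel shrinks, their values and gradients at $0$ converge to those of $\ell_{g_\nu}$. The Arzelà–Ascoli theorem yields a system. □

**Lemma 5.2.** *Under (H), one can assign to each $g\in\mathcal G$ a function $Sg:W\to\mathbb R$ with the following properties.*

(a) $|Sg(y)-\ell_g(y)|\le\Lambda\|y\|^2/2$.

(b) $Sg(y+h)+Sg(y-h)-2Sg(y)\le\Lambda\|h\|^2$.

(c) *If $g\ge\frac1r\sum_{i=1}^rg_i$ with all functions in $\mathcal G$, then $Sg\ge\frac1r\sum_{i=1}^rSg_i$.*

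(d) *$S$ commutes with the addition of affine functions, with orthogonal changes of variable, and with the scalings $g\mapsto t^{-2}g(t\,\cdot)$.*

*Proof.* For a tree with root label $g$, take the pointwise infimum of $S_o$ over all systems. This infimum satisfies (a) and (b), because (b) says that a function minus $\Lambda\|\cdot\|^2/2$ is midpoint concave.

Let $Sg$ be the supremum of these infima over all trees with root label $g$. Gluing two such trees at their roots can only increase the infimum. So the supremum is a directed limit, and (a) and (b) pass to it.

Attaching trees for $g_1,\dots,g_r$ as one move below a new root proves (c); for $r=1$, use the same tree twice. The operations in (d) permute trees and systems. □

For symmetric $G$ with $\|G\|\le10$, let $F(G,y)$ be the value at $y$ of $S$ applied to $w\mapsto\langle Gw,w\rangle$. By Lemma 5.2:

- $F$ is concave in $G$ and homogeneous of degree two in $y$;
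- $F(O^\top GO,O^\top y)=F(G,y)$ for orthogonal $O$;
- $|F(G,y)|\le\Lambda\|y\|^2/2$, so for $\|y\|\le1$ the function $F(\cdot,y)$ is $\Lambda$-Lipschitz in operator norm on $\{\|G\|\le9\}$.

If $Q\succeq0$, then $\langle Qw,w\rangle\ge2\langle Qy,w\rangle-\langle Qy,y\rangle$. Hence, whenever both sides are defined,

$$F(G+Q,y)\ge F(G,y)+\langle Qy,y\rangle .\tag{14}$$

The next lemma says that one extra direction has almost no first-order effect on $F$.

**Lemma 5.3.** *Let $E\subset W$ have dimension $n\le k-2$ and orthogonal projection $P$, and let $e_0\perp E$ be a unit vector. Suppose that $\|G^*\|\le2$ and that $G^*$ vanishes on $(E\oplus\mathbb Re_0)^\perp$. Then, for $y\in E$ with $\|y\|\le1$ and $h\in\mathbb R$,*

$$F(G^*,y+he_0)\le F(PG^*P,y)+\tfrac12\Lambda h^2+4\Lambda(k-n)^{-1/2}.$$

*Proof.* For a unit vector $e\perp E$, put

$$g_e(w)=\langle PG^*Pw,w\rangle+4\|w\|\,|\langle w,e\rangle| .$$

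Then $g_e\in\mathcal G$ and $\langle G^*w,w\rangle\le g_{e_0}(w)$. Since $g_{e_0}$ is invariant under reflection in $e_0$, Lemma 5.2(b)–(d) gives

$$F(G^*,y+he_0)\le Sg_{e_0}(y+he_0)\le Sg_{e_0}(y)+\tfrac12\Lambda h^2 .$$

By rotation invariance, $Sg_e(y)$ does not depend on $e$. The mean of $g_e$ over an orthonormal basis of $E^\perp$ is at most the quadratic form of $PG^*P+4(k-n)^{-1/2}I$. Apply Lemma 5.2(c) and the Lipschitz bound for $F$. □

**Theorem 5.4.** *For every finite $k\ge1$ there are a finite-dimensional $V$ and an operator $A:V\to V\oplus\mathbb R^k$ of gradient type, with $\lambda_s(A)\le1$, whose saddle extensions all have Lipschitz constant at least $c\log^2(k+1)$.*

*Proof.* For bounded $k$, take $A(x)=(x,0)$ on $V=\mathbb R$. By scaling, it remains to show that (H) implies $\Lambda\ge c\log^2k$ for large $k$. Let $n=\lfloor c_0\log k\rfloor\ge2$, where $c_0$ is a small absolute constant.

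*Step 1: a test matrix.* Write $W=E\oplus\mathbb Re_0\oplus E'$, where $e_1,\dots,e_n$ is an orthonormal basis of $E$. Put $s_i=-1-i/n$ and $y=n^{-1/2}\sum_{i=1}^ne_i$, and define

$$Ge_i=(1-1/s_i)e_i\quad(1\le i\le n),\qquad Ge_0=e_0,\qquad G|_{E'}=0 .$$

Then $0\preceq G\preceq2I$. Let $L_i$ be the Lagrange polynomials for the nodes $s_1,\dots,s_n$. To a polynomial $p$ of degree at most $n-1$ associate the vector

$$[p]=\sqrt n\sum_{i=1}^nL_i(0)\,p(s_i)\,e_i .$$

We have

$$\langle[p],y\rangle=p(0),\qquad (I-G)[sp]=[p]\quad\text{if }\deg p\le n-2 .\tag{15}$$

Also $y=[p_0]$, where

$$p_0(s)=\frac1n\sum_i\prod_{j\ne i}(1-s/s_j),\qquad p_0(0)=1,\qquad 1\le p_0\le2^n\ \text{ on }[0,1].$$

Lagrange interpolation at equally spaced nodes gives $|L_i(0)|\le c^n$ and

$$\|[p]\|\le c^n\max_{[1/3,2/3]}|p| .\tag{16}$$

*Step 2: a moment functional.* Let $M$ be a supergradient of $F(\cdot,y)$ at $G$, and write $\langle\zeta,\zeta'\rangle_M=\langle M\zeta,\zeta'\rangle$. By (14) and the bound on $F$,

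$$M\succeq yy^\top,\qquad\operatorname{tr}M\le\Lambda .$$

If $\Omega$ is skew and $\Omega y=0$, invariance of $F$ shows that $\theta\mapsto\operatorname{tr}(Me^{-\theta\Omega}Ge^{\theta\Omega})$ has a minimum at $\theta=0$.

Let $\zeta,\zeta'\in E\cap y^\perp$. The first-order condition for $\Omega=\zeta\zeta'^\top-\zeta'\zeta^\top$ is

$$\langle G\zeta,\zeta'\rangle_M=\langle\zeta,G\zeta'\rangle_M .$$

Apply this to $\zeta=[s^{i+1}]$ and $\zeta'=[s^{j+1}]$ with $i,j\le n-2$. By (15), $\langle[s^i],[s^j]\rangle_M$ depends only on $i+j$. So there is a linear functional $\mathcal L$ on polynomials of degree at most $2n-2$ such that

$$\mathcal L(p\tilde p)=\langle[p],[\tilde p]\rangle_M\qquad(\deg p,\deg\tilde p\le n-1).$$

Since $M\succeq yy^\top$,

$$\mathcal L(p^2)\ge p(0)^2 .\tag{17}$$

Choose a unit vector $e'\in E'$ with $\langle e',e'\rangle_M\le2\Lambda/k$. The second-order condition for $\Omega=e'\zeta^\top-\zeta e'^\top$ is

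$$\langle G\zeta,\zeta\rangle_M\le\langle G\zeta,\zeta\rangle\,\langle e',e'\rangle_M .$$

With $\zeta=[sp]$ and $\deg p\le n-2$, this gives

$$\mathcal L\big(s(1-s)p^2\big)\ge-4\Lambda\|[sp]\|^2/k .\tag{18}$$

Now let $T_{n-1}$ be the Chebyshev polynomial, and put

$$p(s)=\frac{1-T_{n-1}(1-2s)}{2s},\qquad\pi=2pp_0-sp^2 .$$

Then $\deg p=n-2$, $p(0)=(n-1)^2$ and $0\le sp\le1$ on $[0,1]$. Hence $\pi\ge0$ on $[0,1]$, $\pi(0)=2(n-1)^2$, and $\pi\le c^n$ on $[1/3,2/3]$.

Write $\pi=p_1^2+s(1-s)p_2^2$ as in Lemma 2.1(e). By (16), both $[sp]$ and $[sp_2]$ have norm at most $c^n$. Inequalities (17) and (18) therefore give

$$\mathcal L(\pi)\ge2(n-1)^2-c^n\Lambda/k .\tag{19}$$

*Step 3: rotation into $e_0$.* Put $\zeta=-[sp]$. Then $\zeta\perp y$ and $(G-I)\zeta=[p]$. Let $\varepsilon=k^{-1/6}$, so that $\varepsilon(1+\|\zeta\|)\le1$ if $c_0$ is small. Define

$$O=\exp\big(\varepsilon(e_0\zeta^\top-\zeta e_0^\top)\big)\,\exp\big(\varepsilon(e_0y^\top-ye_0^\top)\big),\qquad G_0=PO^\top GOP .$$

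We have $O^\top y=(\cos\varepsilon)y-(\sin\varepsilon)e_0$. Invariance, Lemma 5.3 and homogeneity give

$$F(G,y)\le F(G_0,y)+\Lambda\varepsilon^2+6\Lambda k^{-1/2}.\tag{20}$$

Put $G'=P(G-I)P$ and $X=POP$. Since $Ge_0=e_0$,

$$G_0+e_0e_0^\top-G=X^\top G'X-G'.$$

Taylor expansion gives, in operator norm,

$$\big\|X-P+\varepsilon^2\big(\tfrac12\zeta\zeta^\top+\tfrac12yy^\top+\zeta y^\top\big)\big\|\le c^n\varepsilon^3 .$$

By (14) and the supergradient inequality,

$$\begin{aligned}
F(G_0,y)-F(G,y)&\le\operatorname{tr}\big(M(X^\top G'X-G')\big)\\
&\le-\varepsilon^2\big(\langle G'\zeta,\zeta\rangle_M+2\langle G'\zeta,y\rangle_M+\langle G'y,y\rangle_M\big)+c^n\Lambda\varepsilon^3\\
&\le-\varepsilon^2\big(\mathcal L(\pi)-\Lambda\big)+c^n\Lambda\varepsilon^3 .
\end{aligned}$$

The last line uses $\langle G'\zeta,\zeta\rangle_M=-\mathcal L(sp^2)$, $\langle G'\zeta,y\rangle_M=\mathcal L(pp_0)$ and $\|G'\|\le1$.

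Combining this with (19) and (20), we obtain

$$2(n-1)^2\le\Lambda\big(2+c^nk^{-1/6}\big).$$

For small $c_0$ and large $k$ the bracket is at most $3$. Thus $\Lambda\ge\frac23(n-1)^2\ge c\log^2k$. □

**Corollary 5.5.** *There are a closed subspace $C\subset\ell^2$ and an operator $A:C\to\ell^2$ of gradient type, with $\lambda_s(A)\le1$, that has no Lipschitz saddle extension.*

*Proof.* Subtract constants from the operators of Theorem 5.4 so that they vanish at $0$, and form their orthogonal direct sum over $k$. The Lipschitz bound persists. So does the inequality $\|D\|^2\le J$, because both sides add. The function $f$ of a $\Lambda$-Lipschitz saddle extension would restrict to one for each summand. This forces $\Lambda\ge c\log^2(k+1)$ for every $k$, which is impossible. □

## 6 Final Remarks

For a Lipschitz operator on an affine set of finite codimension, inequality (1) is exactly what is needed to regard it as monotone and Lipschitz on the whole space. In any codimension, (1) is enough to regard it as monotone on the whole space and uniformly continuous on bounded sets.

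These are existence results about the operator as given. They do not provide a finite procedure for evaluating the extension, and we make no claim about the convergence of the method in [18]. If only the solution set is wanted, one may replace $A$ by $A_V$. The difficulty studied here lies in keeping the normal component, on which the half-space step of [18] depends.

The order $\log^2(k+1)$ is sharp for saddle extensions. We have not been able to decide whether the factor $\log(k+1)$ in Theorem 4.4(a) is necessary. The proof of Theorem 5.4 uses the potential $f$ in an essential way, and its examples have monotone extensions with constant $O(\log(k+1))$. In particular, it remains open whether (1) guarantees a monotone Lipschitz extension in infinite codimension.
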